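# Nearly Minimax Model Selection From Pairwise Margins in High-Dimensional Categorical Data

Claude

*Autonomous unpublished manuscript*

A composite likelihood specifies low-dimensional margins and leaves the rest of the joint distribution open. We ask how accurately any method can select a marginal model on this basis from $n$ units with $m$ responses each. For responses with a fixed number of categories and nondegenerate pairwise margins, we show that a function of second-moment matrices determines, up to a factor $O(\log^2 m)$, the smallest departure between two models that is detectable under arbitrary dependence. This yields a criterion of BIC type that needs no sandwich matrix, runs in time polynomial in $m$, $n$ and the number of candidate parameter values, and has a finite-sample guarantee for every compatible joint distribution. For bounded model sizes, with $m$ and the number of candidates polynomial in $n$, the signal it requires is within a factor $O(\log^3 n)$ of what any procedure requires. Pairwise likelihood criteria, whatever their weights and penalty, can need of order $m$ times as many units. Under a hardness assumption for noisy parity equations, no polynomial-time procedure gives a comparable guarantee for general collections of triplewise margins, or for degenerate pairwise margins.

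KEY WORDS: Composite likelihood; Consistency; Least favorable distribution; Marginal model; Semidefinite programming.

## 1. INTRODUCTION

When a unit carries many dependent responses, their joint distribution is hard to specify and hard to compute. Composite likelihood (Lindsay 1988; Cox and Reid 2004) avoids both difficulties by modeling only small groups of responses, usually pairs. Model selection then concerns the marginal model, and all remaining dependence is a nuisance.

Varin and Vidoni (2005) gave a criterion of Akaike type for this setting. Gao and Song (2010) extended the BIC of Chen and Chen (2008) to a composite likelihood BIC (CL-BIC), and proved it consistent for bounded model sizes and polynomially many parameters. Gao and Carroll (2017) allowed the true model to grow, and Demirkaya et al. (2022) treated misspecified generalized linear models. These are sufficient conditions for particular criteria. For composite likelihoods, both the conditions and the penalty involve the variance of the composite score, which the marginal model does not determine. The results do not say how much information the margins contain, or whether composite likelihood uses it.

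In principle, the theory of tests between convex sets answers the first question (Le Cam 1986; Goldenshluger, Juditsky, and Nemirovski 2015). One finds the two closest joint distributions having the two sets of margins. That problem has exponentially many variables, and even deciding whether binary pairwise margins are compatible is NP-complete (Pitowsky 1991). The closest work on tractable substitutes comes from classification. Eban, Mezuman, and Globerson (2014) used a relaxation that is tight when the pairs form a tree. Farnia et al. (2015) and Razaviyayn, Farnia, and Tse (2015) obtained a least squares bound for a related class, which is tight under a separability condition. O'Donnell and Zhao (2018) bounded the total variation distance to distributions with uniform low-order margins.

This article has three goals:

1. To evaluate the information in an arbitrary collection of nondegenerate categorical pairwise margins, up to logarithmic factors in the size of the signal.
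2. To attain it, again up to logarithmic factors, with a computable selection criterion.
3. To show that pairwise likelihood can fall far short of it, and that, under a computational assumption, the result extends neither to general collections of triples nor to degenerate pairs.

The main step is a construction of nearly least favorable joint distributions with exactly the prescribed margins. It shows that, when all pairs are specified, a nearly optimal comparison of two models needs only the product of one coded response, or of a constant, with one linear combination of the coded responses.

Section 2 defines the criterion, and Section 3 states its consistency and near optimality. Section 4 treats pairwise likelihood, triplewise margins and implementation. Section 5 contains final remarks. All proofs are in the Appendix.

## 2. A MARGINAL INFORMATION CRITERION

### 2.1 Marginal Models

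Consider first one unit $\mathbf y=(y_1,\dots,y_m)$. Each response lies in a space with a reference probability measure $\mu$. Fix coding functions $\varphi_1,\dots,\varphi_q$ that are bounded by one in absolute value, are orthogonal in $L^2(\mu)$ to each other and to the constants, and satisfy $\|\varphi_a\|^2\ge1/2$. Let $\mathcal V$ be the span of $1,\varphi_1,\dots,\varphi_q$. For $q+1$ categories, take $\mu$ uniform and use the discrete cosines, so that $\mathcal V$ contains every function. For binary responses coded $\pm1$, take $\varphi_1(y)=y$.

Let $\mathcal A$ consist of all singletons and an arbitrary set of pairs. For marginal densities $F=\{f_A:A\in\mathcal A\}$, let $\mathcal C(F)$ be the class of all joint distributions with these margins. We call $F$ *compatible* if $\mathcal C(F)$ is nonempty. All candidate margins are taken to be compatible. Define

$$
D(Q_0,Q_1)=\int\frac{(dQ_1-dQ_0)^2}{dQ_0+dQ_1},\qquad
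D(F_0,F_1)=\inf_{Q_0\in\mathcal C(F_0),\,Q_1\in\mathcal C(F_1)}D(Q_0,Q_1).
\tag{1}
$$

The first quantity lies between one and two times $\int(\sqrt{dQ_1}-\sqrt{dQ_0})^2$. For categorical data, the number of replicates needed to distinguish $F_0$ from $F_1$ under arbitrary dependence is therefore of order $1/D(F_0,F_1)$ (Le Cam 1986, chapter 16).

We now define a tractable counterpart. Let $\phi(\mathbf y)$ be the vector of length $N=1+mq$ with entries $\phi_0=1$ and $\varphi_a(y_j)$. The margins $F$ determine some entries of $\mathrm E\,\phi\phi^\top$: those in row and column zero, in the diagonal blocks, and in the blocks of the pairs in $\mathcal A$. Let $\mathcal M(F)$ be the compact convex set of positive semidefinite matrices with these entries. With $+$ denoting the Moore–Penrose inverse, put

$$
\begin{aligned}
\delta(M_0,M_1)&=\max_r\big[(M_1-M_0)(M_0+M_1)^+(M_1-M_0)\big]_{rr},\\
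\Delta(F_0,F_1)&=\min_{M_0\in\mathcal M(F_0),\,M_1\in\mathcal M(F_1)}\delta(M_0,M_1).
\end{aligned}
\tag{2}
$$

When all pairs are specified, each $\mathcal M(F)$ is a single matrix, and (2) is a closed formula.

### 2.2 The Criterion

To compare $F_0$ with $F_1$, consider $N\times N$ matrices $W,Z,\Gamma$ such that

$$
\begin{pmatrix}Z&W\\W^\top&\Gamma\end{pmatrix}\succeq0,\qquad \Gamma\text{ is diagonal},\qquad \operatorname{tr}\Gamma=1,
\tag{3}
$$

and set

$$
u_0=\min_{M\in\mathcal M(F_0)}\operatorname{tr}\{(-2W-Z)M\},\qquad
u_1=\min_{M\in\mathcal M(F_1)}\operatorname{tr}\{(2W-Z)M\}.
$$

Choose the matrices so that $u_0+u_1\ge\Delta(F_0,F_1)-1/n$, where $n$ is the number of units. Lemma A.1 shows that this is possible. Our substitute for the log-likelihood ratio is

$$
\lambda(\mathbf y)=\tfrac12\operatorname{clip}\{\phi(\mathbf y)^\top W\phi(\mathbf y)\}+\tfrac14u_0,
\tag{4}
$$

where clip truncates to $[-1,1]$. When all pairs are specified, no optimization is needed. Let $r$ attain the maximum in (2), let $e_r$ be the corresponding coordinate vector, and put $a=(M_0+M_1)^+(M_1-M_0)e_r$. Then take $W=ae_r^\top$, $Z=aa^\top$ and $\Gamma=e_re_r^\top$.

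Now let $\mathbf Y_1,\dots,\mathbf Y_n$ be independent units with at most $m$ responses each. Cluster sizes, index collections and fixed covariates may vary between units. A parameter $\theta\in\mathbb R^P$ specifies margins $F_{i,\theta}$ for unit $i$. A candidate model $s$ has $d_s\le K$ free parameters and a finite parameter set $\Theta_s$, and $\Theta=\bigcup_s\Theta_s$. Section 4.3 reduces continuous parameters to this case.

Let $\Lambda(\theta,\theta')$ be the sum over units of (4), formed with $F_0=F_{i,\theta}$ and $F_1=F_{i,\theta'}$, and put $\Lambda(\theta,\theta)=0$. For an error level $\alpha\in(0,1)$, the *marginal BIC* is

$$
\text{M-BIC}(s)=\min_{\theta\in\Theta_s}\max_{\theta'\in\Theta}\Lambda(\theta,\theta')+d_sz,\qquad z=\log(|\Theta|/\alpha).
\tag{5}
$$

The first term measures the evidence against the best parameter value in $s$. Assembling a selector from tests in this way follows Birgé (2006). The penalty does not depend on the unknown joint distribution.

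## 3. MODEL SELECTION CONSISTENCY AND OPTIMALITY

Consistency will need only a separation condition. The lower bounds and the running time use the following two assumptions on a set of margins.

*Assumption 1 (A1).* Each $f_j$ belongs to $\mathcal V$, and each specified $f_{jk}$ belongs to $\mathcal V\otimes\mathcal V$.

This is automatic for categorical responses. For continuous responses it describes finite series models.

*Assumption 2 (A2).* For constants $p,\epsilon\in(0,1]$, every $f_j$ is at least $p$, and the margins remain compatible when each $f_{jk}$ is replaced by $f_{jk}+\epsilon(f_{jk}-f_jf_k)$.

This is what we mean by nondegenerate margins: the associations can be inflated slightly. It requires no mixing condition and no upper bound on eigenvalues.

For example, suppose that the responses are independent given a latent variable $w$, with $f_j(\cdot\mid w)\ge\epsilon f_j$. The conditional densities $f_j+(1+\epsilon)^{1/2}\{f_j(\cdot\mid w)-f_j\}$ then produce the inflated margins. Thus A2 covers latent class and mixed models whose conditional probabilities are bounded below. It also covers *every* categorical model observed through independent misclassification, provided each category is recorded with probability at least $\epsilon$ whatever the true one.

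Write

$$
L=\log(2N),\qquad \ell=44(q/p)^2L,\qquad \tau_0=\epsilon/(200\ell).
$$

The letter $C$ denotes constants that depend only on $q$, $p$ and $\epsilon$.

**Theorem 1.** (a) For all compatible $F_0$ and $F_1$, $\Delta(F_0,F_1)\le D(F_0,F_1)$.

Suppose further that $F_0$ and $F_1$ satisfy A1 and that $F_0$ satisfies A2.

(b) For $0<\tau\le\tau_0$ and $F_\tau=(1-\tau)F_0+\tau F_1$,

$$
D(F_0,F_\tau)\le C\tau L^2\Delta(F_0,F_1).
$$

(c) If all pairs are specified and $(1-\tau_0)M_0\preceq M_1\preceq(1+\tau_0)M_0$, then

$$
D(F_0,F_1)\le CL^3\Delta(F_0,F_1).
$$

For a suitable $\tau$ of order $L^{-2}$, parts (a) and (b) give

$$
D(F_0,F_\tau)\le\Delta(F_0,F_1)\le D(F_0,F_1).
$$

So (2) solves the exponentially large problem (1), up to a factor $O(\log^2m)$ in the size of the departure from $F_0$. For nearby models, part (c) gives the comparison in terms of sample size. A logarithmic factor there is unavoidable, as shown after the proof.

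Part (c) also identifies the least Fisher information. In a regular full model with a scalar parameter, $2D/t^2$ tends to the Fisher information as the parameter increment $t$ tends to zero. For a differentiable family of margins that specifies all pairs and satisfies A1 and A2, every limit point of $2D(F_\theta,F_{\theta+t})/t^2$ lies between $I_*$ and $CL^3I_*$, where

$$
I_*=\max_r\big[\dot MM^{-1}\dot M\big]_{rr}.
$$

The term $r=0$ is the information of the optimal linear estimating equation for the means of the coded responses. Each other term corresponds to pairs that share one response. In the worst case, combining all the terms gains at most a logarithmic factor over the best one.

We turn to selection. Let $T$ be the true marginal model, with parameter $\theta_T\in\Theta_T$, and let $\Delta_n(\theta,\theta')=\sum_i\Delta(F_{i,\theta},F_{i,\theta'})$.

**Theorem 2.** Suppose that, for every $s\ne T$ with $d_s\le d_T$ and every $\theta\in\Theta_s$,

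$$
\Delta_n(\theta,\theta_T)\ge4(d_T-d_s+2)z+1.
\tag{6}
$$

Then, for all joint distributions of the units having the true margins,

$$
\Pr\Big\{\min_{s\ne T}\text{M-BIC}(s)>\text{M-BIC}(T)\Big\}\ge1-2\alpha.
$$

If all candidate margins satisfy A2 and their moments are given, the criterion can be computed in time polynomial in $m$, $n$ and $\sum_s|\Theta_s|$, for fixed $q$, $p$ and $\epsilon$.

**Theorem 3.** Suppose that the margins $F_{i,\theta}$ and $F_{i,\theta_T}$ satisfy A1, that the former satisfy A2, and that $0<\tau\le\tau_0$. For every test between the margins $F_{i,\theta}$ and the margins $(1-\tau)F_{i,\theta}+\tau F_{i,\theta_T}$, $i=1,\dots,n$, the two worst-case error probabilities sum to at least

$$
\tfrac12\exp\{-C\tau L^2\Delta_n(\theta,\theta_T)\}.
$$

If every unit also satisfies the conditions of Theorem 1(c), the corresponding sum for testing $\theta$ against $\theta_T$ itself is at least $\tfrac12\exp\{-CL^3\Delta_n(\theta,\theta_T)\}$.

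Theorem 3 is a near converse to Theorem 2. Suppose that (6) fails at some $\theta$. If the departure of the true margins from those of $\theta$ is reduced by a factor of order $(K+1)zL^2$, then no procedure can detect it with total error below $1/4$. When $K$ is bounded, $m$ and $|\Theta|$ are polynomial in $n$, and $\alpha=1/n$, this factor is $O(\log^3n)$.

## 4. COMPARISONS AND LIMITS

### 4.1 Pairwise Likelihood

Take $m=2k+1$ responses in $\{-1,1\}$ with mean zero, and specify all pairs. The first $2k$ responses have common correlation $1/4$. The last has correlation $\theta$ with each of the first $k$, and correlation zero with the others. Call these margins $F_{(\theta)}$. We must decide from $n$ identically distributed units whether $\theta=0$.

**Theorem 4.** For $|\theta|\le1/(18\sqrt k)$, these margins satisfy A1 and A2 with $p=\epsilon=1$, and $\Delta(F_{(0)},F_{(\theta)})\ge k\theta^2/3$. Consider any rule that uses the data only through the component likelihood ratios

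$$
f_A(\mathbf Y_i;\theta')/f_A(\mathbf Y_i;0),\qquad\text{over all }A,\ i,\ \theta'.
$$

Its worst-case error probabilities at $0$ and at $\theta\neq0$ sum to at least $1-|\theta|\sqrt{2n}$.

The bound covers CL-BIC and its Akaike counterpart with arbitrary weights, including negative ones. It also covers weights and penalties estimated from the component scores and Hessians. At $\theta=1/(18\sqrt k)$, all these rules need at least of order $m$ units. M-BIC with $\Theta=\{0,\theta\}$ needs a number of units that does not depend on $m$. It uses the second group of responses to remove variation shared with the first, whereas the likelihood components of that group do not involve $\theta$ and cancel.

### 4.2 Triplewise Margins

The next result rests on an unproved computational assumption. It is a decision form of the sparse noisy parity assumptions of Alekhnovich (2003) and Applebaum, Barak, and Wigderson (2010). For a sign vector $x$ and a triple $e$, write $x_e=\prod_{j\in e}x_j$.

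*Assumption 3 (A3).* For some $c\in(0,1/4)$, the following holds with $h=\lfloor k^c\rfloor$. Take three groups of $k$ indices, and draw $kh^2$ triples independently and uniformly, with one index from each group. A *random* instance labels the triples with independent uniform signs $b_e$. A *planted* instance uses $b_e=x_e$ for a hidden uniform sign vector $x$, and then reverses each label independently with probability $h^{-2}$. For every randomized polynomial-time algorithm, the difference between its acceptance probabilities on the two kinds of instance tends to zero as $k\to\infty$.

Consider the following task. The input consists of two compatible sets of margins with $D(F_0,F_1)\ge1/432$, and $\lfloor m^{c/2}\rfloor$ independent units from one distribution in $\mathcal C(F_0)\cup\mathcal C(F_1)$. The correct model must be named with probability at least $2/3$, for every such distribution. With unlimited computation, a bounded number of units would suffice.

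**Theorem 5.** Under A3, no randomized polynomial-time procedure performs this task for all large $m$ in either of the following classes:

(a) margins on arbitrary collections of triples of binary responses, even if they remain compatible when their departure from the uniform distribution is doubled;

(b) margins on arbitrary collections of pairs of responses with at most eight categories, when A2 is not imposed.

For pairs that satisfy A2, M-BIC loses only logarithmic factors in the signal. In the instances that prove Theorem 5 the loss is polynomial, because unlimited computation would still succeed after the signal was multiplied by $m^{-c/5}$. A related contrast between two and three arises for local pseudorandom generators (Barak et al. 2018).

### 4.3 Some Practical Guidelines

Continuous parameters can be placed on a grid.

**Proposition 1.** Suppose that the true marginal densities are within $\eta$, in supremum norm, of those of a point $\theta_T\in\Theta_T$ that satisfies A2 and (6). Then M-BIC selects $T$ with probability at least $1-2\alpha-3nm^2\eta/(\epsilon p^2)$.

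For bounded parameters and uniformly Lipschitz marginal densities, a grid with $\log|\Theta|=O\{K\log(Pmn)\}$ therefore suffices. Also, $\Delta\ge b^2/2$ whenever some specified moment differs by $b$, by (A.1) below. Models whose moments stay a fixed distance apart are thus selected consistently when $K^2\log(Pmn)=o(n)$.

When the actual dependence is favorable, a composite likelihood may be more powerful than (4). The two can be combined by using betting products, as in Waudby-Smith and Ramdas (2024). Let $V_i$ be the composite log-likelihood ratio of $\theta'$ to $\theta$ for unit $i$, centered at its mean under $\theta$. Assume that it is bounded, and scale it to lie in $[-1,1]$. Put $J=\lceil\log_2(8n)\rceil$. In (5), replace $e^{\Lambda(\theta,\theta')}$ by the average of itself and the $J$ products $\prod_i(1+2^{-j}V_i)$, $j=1,\dots,J$.

**Proposition 2.** The probability bound of Theorem 2 holds for the combined criterion if each $\theta$ considered there satisfies either (6), with $4\log(J+1)$ added to its right side, or

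$$
\min(a,a^2/v)\ge16\{(d_T-d_s+2)z+\log(J+1)\}.
$$

Here $a=\sum_i\mathrm EV_i$ and $v=\sum_i\mathrm EV_i^2$ are computed under the true joint distribution, with $\theta'=\theta_T$.

The ratio $a^2/v$ is a version of the squared standardized Kullback–Leibler distance used by Gao and Song (2010).

## 5. CONCLUDING REMARKS

For nondegenerate categorical pairwise margins, the worst-case information about the model can be evaluated and used, up to logarithmic factors, without constructing a joint likelihood. Pairwise likelihood need not use it. Under A3, both the restriction to pairs and some form of nondegeneracy are necessary for a polynomial-time result of this generality.

The results have several limits. The constants are large, and we have not studied numerical performance. The search over $\Theta$ is exhaustive. Our lower bound compares two parameter values, so the gap between Theorems 2 and 3 includes $K$ and $\log|\Theta|$. Theorem 2 applies to continuous responses, but the lower bounds do not cover normal margins. Theorem 5 uses sparse collections of triples, and leaves open the case in which all triples are specified.

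## APPENDIX: PROOFS

### A.1 The Upper Bounds

If $-S\preceq B\preceq S$, then the range of $B$ lies in that of $S$, $BS^+B\preceq S$, and

$$
v^\top BS^+Bv=\sup_a\{2a^\top Bv-a^\top Sa\}.
\tag{A.1}
$$

In particular, $\delta$ is lower semicontinuous, and the minimum in (2) is attained.

*Proof of Theorem 1(a).* Let $Q_0\in\mathcal C(F_0)$ and $Q_1\in\mathcal C(F_1)$ have moment matrices $M_0$ and $M_1$. Completing the square gives, for every bounded $\psi$,

$$
D(Q_0,Q_1)\ge2(\mathrm E_1\psi-\mathrm E_0\psi)-\mathrm E_0\psi^2-\mathrm E_1\psi^2.
\tag{A.2}
$$

Take $\psi=\phi_r\,a^\top\phi$, for which $\psi^2\le(a^\top\phi)^2$. Maximizing over $a$ and $r$ by (A.1) gives $D(Q_0,Q_1)\ge\delta(M_0,M_1)\ge\Delta(F_0,F_1)$. ∎

**Lemma A.1.** The supremum of $u_0+u_1$ under (3) is at least $\Delta(F_0,F_1)$. For any matrices satisfying (3), and any $Q_0\in\mathcal C(F_0)$ and $Q_1\in\mathcal C(F_1)$,

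$$
\mathrm E_0e^{\lambda}\le1,\qquad \mathrm E_1e^{-\lambda}\le e^{-(u_0+u_1)/4}.
$$

*Proof.* The function $\operatorname{tr}\{2W(M_1-M_0)-Z(M_0+M_1)\}$ is bilinear, the set (3) is convex, and $\mathcal M(F_0)\times\mathcal M(F_1)$ is compact and convex. The minimax theorem therefore allows the supremum and the minimum to be exchanged. For fixed $M_0$ and $M_1$, the choices $(W,Z,\Gamma)=(ae_r^\top,aa^\top,e_re_r^\top)$ give $\delta(M_0,M_1)$ by (A.1). This proves the first claim.

Let $g=\phi^\top W\phi$ and $\psi=\operatorname{clip}(g)$. By (3),

$$
g^2\le(\phi^\top Z\phi)(\phi^\top\Gamma\phi)\le\phi^\top Z\phi.
$$

Clipping does not increase the distance to $1$ or to $-1$, so $\pm2\psi+\psi^2\le\pm2g+g^2$. Hence

$$
\mathrm E_0(2\psi+\psi^2)\le-u_0,\qquad \mathrm E_1(-2\psi+\psi^2)\le-u_1.
$$

Since $e^{\pm\psi/2}\le1+(\pm2\psi+\psi^2)/4$, we obtain $\mathrm E_0e^{\psi/2}\le e^{-u_0/4}$ and $\mathrm E_1e^{-\psi/2}\le e^{-u_1/4}$. ∎

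*Proof of Theorem 2.* Apply Lemma A.1, independence and Markov's inequality. With probability at least $1-2|\Theta|e^{-z}=1-2\alpha$, every $\theta\ne\theta_T$ satisfies

$$
\Lambda(\theta_T,\theta)<z,\qquad \Lambda(\theta,\theta_T)>\{\Delta_n(\theta,\theta_T)-1\}/4-z.
$$

On this event, $\text{M-BIC}(T)<(d_T+1)z$. If $d_s>d_T$, then $\text{M-BIC}(s)\ge(d_T+1)z$, because the first term of (5) is nonnegative. If $d_s\le d_T$ and $s\ne T$, the same bound follows from (6).

For the running time, let $\bar Q$ be the product of the univariate margins of $F$, and let $Q^\circ$ have the inflated margins in A2. Then

$$
(Q^\circ+\epsilon\bar Q)/(1+\epsilon)\in\mathcal C(F).
\tag{A.3}
$$

Let $\tilde\phi=U\phi$ be obtained by centering every coordinate except $\phi_0$. Then $\|U\|\le2\sqrt N$ and $\mathrm E_{\bar Q}\tilde\phi\tilde\phi^\top\succeq(p/2)I$. By (A.3), $\mathcal M(F)$ contains a matrix whose eigenvalues are at least $\gamma=\epsilon p/(16N)$.

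Condition (3) gives $\|W\|_F^2\le\operatorname{tr}Z$. Thus $u_0+u_1\ge0$ implies $2\gamma\operatorname{tr}Z\le4N(\operatorname{tr}Z)^{1/2}$, and we may impose $\operatorname{tr}Z\le(2N/\gamma)^2$. We then maximize a concave Lipschitz function over a polynomially bounded convex set. Each evaluation consists of two bounded semidefinite programs that are strictly feasible with margin $\gamma$. The ellipsoid method reaches additive accuracy $1/n$ in polynomial time (Grötschel, Lovász, and Schrijver 1988). Numerical lower bounds may replace $u_0$ and $u_1$ in (4) without affecting the moment inequalities of Lemma A.1. ∎

### A.2 The Least Favorable Distributions

Fix $F_0$ satisfying A1 and A2, and let $\tilde\phi=U\phi$ be centered under $F_0$. Call $(r,r')$ a *cross position* if exactly one index is zero, or if the indices belong to two different responses. Call a measure *regular* if its $\mathcal A$-margins lie in the spaces of A1. The $\mathcal A$-margins of a regular probability distribution are determined by its moments at the cross positions specified by $\mathcal A$.

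The first lemma adapts the truncated Gaussian rounding used in quadratic optimization (Charikar and Wirth 2004; Alon et al. 2006).

**Lemma A.2.** Let $S\succeq0$ have diagonal entries at most $\sigma>0$. There is a regular nonnegative measure $\nu$ of mass $\ell\sigma$ such that $\int\tilde\phi_r\tilde\phi_{r'}\,d\nu=S_{rr'}$ at every cross position.

*Proof.* By scaling, take $\sigma=1$. Let $g\sim\mathrm N(0,S)$, and let $G$ be the event $\|g\|_\infty^2\le10L$. Then $\Pr(G^c)\le2Ne^{-5L}=(2N)^{-4}$.

Give total mass $10L$ to the distribution of $x=g1_G/\sqrt{10L}$. Its second moments are $S_{rr'}-E_{rr'}$, where

$$
|E_{rr'}|=|\mathrm E\,g_rg_{r'}1_{G^c}|\le\sqrt3\,(2N)^{-2}.
$$

For each $r<r'$, add mass $|E_{rr'}|$ at the point $e_r+\operatorname{sgn}(E_{rr'})e_{r'}$. The added mass is less than $1<L$. After adding mass at the origin, we have a measure on $[-1,1]^N$ of mass $11L$ whose off-diagonal second moments are exactly those of $S$.

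Put $\omega=2q/p$. Given $x$, draw a sign $\xi$ with mean $x_0/\omega$. Then draw the responses independently from the densities

$$
f_j+\frac{\xi}{\omega}\sum_{a=1}^qx_{ja}\frac{\varphi_a}{\|\varphi_a\|^2}.
$$

These lie in $\mathcal V$, and they are nonnegative because the perturbation is at most $p$ in absolute value. Given $x$ and $\xi$, the mean of $\tilde\phi_r$ is $\xi x_r/\omega$ for $r\ne0$. Hence $\mathrm E(\tilde\phi_r\tilde\phi_{r'}\mid x)=x_rx_{r'}/\omega^2$ at every cross position. Integrate over $x$ and multiply by $\omega^2$. The resulting mass is $11L\omega^2=\ell$. ∎

Rounding $M_0$ and $M_1$ separately would not control the distance between the resulting distributions. We instead split both matrices into common pieces and round each piece once. The simultaneous diagonalization is the one used in Matsumoto's (2013) reverse test.

**Lemma A.3.** Let $M_0\in\mathcal M(F_0)$. Let $M_1\succeq0$ have $(M_1)_{00}=1$ and diagonal entries at most 2, and let $0<\tau\le\tau_0$. There exist $Q_0\in\mathcal C(F_0)$ and a regular distribution $Q_1$, whose moments agree with $(1-\tau)M_0+\tau M_1$ at the specified cross positions, such that

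$$
D(Q_0,Q_1)\le\min\{1,\ 128\,\tau\ell L\,\delta(M_0,M_1)\}.
$$

*Proof.* Write $\delta=\delta(M_0,M_1)$, so that $\delta\le3$. If $\delta=0$, then $M_0=M_1$, and we take $Q_1=Q_0$. Assume $\delta>0$.

*Step 1: a common decomposition.* Put $\tilde M_j=UM_jU^\top$ for $j=0,1$, and

$$
S=\tilde M_0+\tilde M_1+I,\qquad B=\tilde M_1-\tilde M_0.
$$

Each vector $U^\top e_r$ equals $e_r$ minus a multiple of $e_0$ of size at most one. The triangle inequality and (A.1) therefore give

$$
S_{rr}\le13,\qquad [BS^{-1}B]_{rr}\le4\delta.
$$

Diagonalize $S^{-1/2}BS^{-1/2}$, and multiply its orthonormal eigenvectors by $S^{1/2}$. This gives vectors $v_l$ and numbers $\beta_l\in[-1,1]$ with

$$
S=\sum_lv_lv_l^\top,\qquad B=\sum_l\beta_lv_lv_l^\top,\qquad \sum_l\beta_l^2v_{lr}^2\le4\delta\quad\text{for every }r.
\tag{A.4}
$$

Since $S\succeq I$, each $\|v_l\|\ge1$. Summing the last inequality over $r$ gives $|\beta_l|\le2\sqrt{N\delta}$.

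*Step 2: grouping by scale.* Let

$$
\mathcal T=\{1,\tfrac12,\tfrac14,\dots\}\cap\big[\sqrt\delta/2,\ 4\sqrt{N\delta}\big].
$$

Its least element $t_*$ is less than $\sqrt\delta$, and its greatest is at least $\max_l|\beta_l|$. It has at most $1+\log_2(8\sqrt N)\le4L$ elements. Let $t_l$ be the least element that is at least $|\beta_l|$. For $t\in\mathcal T$, define the positive semidefinite matrices

$$
S_{\pm t}=\sum_{l:\,t_l=t}\tfrac12(1\pm\beta_l/t)\,v_lv_l^\top.
$$

Summing over $t\in\pm\mathcal T$ gives $\sum_tS_t=S$ and $\sum_ttS_t=B$.

The diagonal entries of $S_{\pm t}$ are at most $16\delta/t^2$. For $t>t_*$ this follows from (A.4), because $|\beta_l|>t/2$ whenever $t_l=t$. For $t=t_*$ it follows from $S_{rr}\le13$.

*Step 3: rounding.* For each $t\in\pm\mathcal T$, Lemma A.2 gives a measure $\nu_t$ of mass $|\nu_t|=16\ell\delta/t^2$ that represents $S_t$. Define

$$
\rho_0=\sum_{t\in\pm\mathcal T}\frac{1-t}2\,\nu_t,\qquad
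\rho_1=\sum_{t\in\pm\mathcal T}\frac{1+t}2\,\nu_t.
$$

Both have mass $b=\sum_{t\in\mathcal T}16\ell\delta/t^2<86\ell$. At cross positions their centered moments are those of $(S-B)/2$ and $(S+B)/2$. Since $I$ vanishes at cross positions, these are the entries of $\tilde M_0$ and $\tilde M_1$.

*Step 4: restoring the margins.* With $Q^\circ$ and $\bar Q$ as in (A.3) for $F_0$, let

$$
R=\frac{1-\tau}{1+\epsilon}Q^\circ+\Big(1-\tau b-\frac{1-\tau}{1+\epsilon}\Big)\bar Q,\qquad Q_j=R+\tau\rho_j\quad(j=0,1).
$$

The coefficient of $\bar Q$ is at least $\epsilon/2-86\tau\ell>0$. Thus $Q_0$ and $Q_1$ are regular probability distributions.

At the specified cross positions, the centered moments of $R$ are those of $(1-\tau)\tilde M_0$. Those of $Q_j$ are therefore the entries of $(1-\tau)\tilde M_0+\tau\tilde M_j$. Undoing the centering gives the required moments, and shows that $Q_0\in\mathcal C(F_0)$.

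Finally, by the Cauchy–Schwarz inequality,

$$
D(Q_0,Q_1)\le\tau\int\frac{(\sum_tt\,d\nu_t)^2}{\sum_td\nu_t}\le\tau\sum_{t\in\pm\mathcal T}t^2|\nu_t|.
$$

The last expression equals $32\tau\ell\delta|\mathcal T|\le128\tau\ell L\delta$. It is also at most $2\tau b\le1$. ∎

*Proof of Theorem 1(b) and (c).* For (b), apply Lemma A.3 to matrices that attain the minimum in (2). By A1, $Q_1\in\mathcal C(F_\tau)$.

For (c), let $M_2=M_0+(M_1-M_0)/\tau_0$. Then $0\preceq M_2\preceq2M_0$ and $M_0+M_2\succeq(M_0+M_1)/3$. By (A.1),

$$
\delta(M_0,M_2)\le3\tau_0^{-2}\Delta(F_0,F_1).
$$

Apply Lemma A.3 to $M_0$ and $M_2$ with $\tau=\tau_0$. This gives $Q_1\in\mathcal C(F_1)$ and $D(Q_0,Q_1)\le384\,\ell L\,\Delta(F_0,F_1)/\tau_0$. ∎

*A logarithmic factor is needed in Theorem 1(c).* Take binary responses with mean zero, in groups of sizes $4^l$ for $l=1,\dots,k$. Under $F_0$ all correlations are zero. Under $F_1$ they are $t2^{-l}$ within group $l$ and zero between groups. For small $t\in(0,2^{-k}]$, the conditions of part (c) hold and $\Delta\le t^2$.

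Let $g_l$ be $8^{-l}$ times the squared sum of group $l$. Then $0\le g_l\le2^l$, and $\mathrm Eg_l\le2^{1-l}$ under both models. Hence $\mathrm Eg_lg_{l'}\le2^{1-|l-l'|}$ and $\mathrm E(\sum_lg_l)^2\le6k$. The two means of $\sum_lg_l$ differ by at least $3kt/4$. Applying (A.2) to multiples of this sum gives $D\ge3kt^2/64$, and $k$ is of order $\log m$.

*Proof of Theorem 3.* For each unit, use the two distributions constructed in the proof of Theorem 1. Their distance $D_i$ is at most one, so their Hellinger affinity is at least $1-D_i/2\ge e^{-D_i}$. Affinities multiply over independent units, and the errors of any test sum to at least half the squared affinity. The sum is therefore at least $\frac12\exp(-2\sum_iD_i)$. Insert the bounds on $D_i$ obtained for parts (b) and (c). ∎

### A.3 Proof of Theorem 4

Let $w$ and $y_m$ be uniform signs, and let $\xi_1,\dots,\xi_{2k}$ be signs with mean $1/2$, all independent. Put $y_j=w\xi_j$ for $j\le2k$. This distribution $Q_0$ has margins $F_{(0)}$.

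Let $V=\sum_{j=k+1}^{2k}(\xi_j-1/2)$. We have $\mathrm EV^2=3k/4$ and $\mathrm EV^4\le3(\mathrm EV^2)^2$, so Hölder's inequality gives $\mathrm E|V|\ge\sqrt k/2$. Define

$$
\chi=w\Big\{2-\frac{k(\operatorname{sgn}V-\mathrm E\operatorname{sgn}V)}{\mathrm E|V|}\Big\}.
$$

Then $|\chi|\le6\sqrt k$ and $\mathrm E\chi=0$. For $j\le k$, $\mathrm E\chi y_j=1$. For $k<j\le2k$, $\mathrm E\chi y_j=0$, because $\mathrm E\{(\xi_j-1/2)\operatorname{sgn}V\}=\mathrm E|V|/k$. Thus $dQ_\theta=(1+\theta y_m\chi)\,dQ_0$ has margins $F_{(\theta)}$ whenever $|\theta|\le1/(6\sqrt k)$.

To verify A2, give weight $2/3$ to $Q_{3\theta}$. Give weight $1/3$ to the distribution in which $y_1=\dots=y_{2k}$ and $y_m$ are two independent uniform signs. This mixture doubles all the correlations.

In (A.1), take $v$ to be the coordinate vector of $y_m$. Let $a$ equal $\theta/3$ on the first group, $-\theta/3$ on the second, and zero elsewhere. This gives $\Delta\ge2k\theta^2/3-k\theta^2/3=k\theta^2/3$.

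The component likelihood ratios depend only on $(y_1,\dots,y_k,y_m)$. Even when $w$ is appended to this vector, its likelihood ratio between $Q_\theta$ and $Q_0$ is $1+2\theta wy_m$. Its Kullback–Leibler divergence is therefore at most $4\theta^2$. Pinsker's inequality bounds the total variation distance for $n$ units by $|\theta|\sqrt{2n}$. ∎

### A.4 Proof of Theorem 5

*Step 1: a compatibility condition.* Consider distinct triples, each with one index from each of three groups. For a vector $a=(a_e)$ and an index $j$ in the first group, write $\|a\|_j^2=\sum_{e\ni j}a_e^2$. We claim that, if $\max_j\|a\|_j\le1/2$, some distribution has $\mathrm Ey_e=a_e$ for all $e$.

Given any vector $g$, draw the second and third groups uniformly and choose the first group optimally. Khintchine's inequality states that $\mathrm E|\sum_lc_l\xi_l|\ge(\sum_lc_l^2/2)^{1/2}$ for independent uniform signs (Szarek 1976). Apply it once for each of the two random groups, with Jensen's inequality in between. This gives

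$$
\max_y\sum_eg_ey_e\ge\frac12\sum_j\|g\|_j\ge\sum_eg_ea_e.
$$

No hyperplane separates $a$ from the convex hull of the vectors $(y_e)$, which proves the claim.

Multiplying the three groups by $\xi_1$, $\xi_2$ and $\xi_1\xi_2$, for independent uniform signs $\xi_1$ and $\xi_2$, preserves every $y_e$ and removes all lower moments within triples. The triple margins then have densities $1+a_ey_e$.

*Step 2: typical instances.* With probability tending to one, an instance in A3 has the following properties.

- Its triples are distinct, since $(kh^2)^2/k^3\to0$.
- Each index in the first group lies in at most $2h^2$ triples, by Chernoff's bound.
- If it is planted, each such index lies in at most $\log k$ reversed triples. The count is binomial with mean one, and $k(e/\log k)^{\log k}\to0$.
- If it is random, $\max_y|\sum_eb_ey_e|\le\sqrt6\,kh$. Hoeffding's inequality bounds the failure probability by $2\cdot8^ke^{-3k}$.

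Associate with the instance the margins $G_b$ having densities $1+b_ey_e/(6h)$. Since $\|b/(3h)\|_j\le\sqrt2/3<1/2$, Step 1 shows that they remain compatible after doubling.

For a random instance, $\psi=\sum_eb_ey_e/(\sqrt6\,kh)$ lies in $[-1,1]$. Its mean is $1/(6\sqrt6)$ under $G_b$ and zero under uniform margins. By (A.2), the distance $D$ between these two sets of margins is at least $1/432$.

For a planted instance, $\|b-(x_e)\|_j\le2\sqrt{\log k}$. By Step 1 and convexity, $b/(1+4\sqrt{\log k})$ is a vector of triple moments. Mix the corresponding distribution with the uniform one, giving it weight

$$
\pi=(1+4\sqrt{\log k})/(6h).
$$

The mixture belongs to $\mathcal C(G_b)$, and is within total variation distance $\pi$ of the uniform distribution.

*Step 3: the reduction.* Place two independent instances on disjoint blocks, numbered 0 and 1, so that $m=6k$. For $j=0,1$, let $F_j$ have the margins $G_b$ of instance $j$ on block $j$, and uniform margins on the other block. Run the supposed procedure on $n=\lfloor m^{c/2}\rfloor$ uniformly distributed units. Note that $n\pi\to0$.

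Suppose that instance 0 is planted and instance 1 is random. With probability tending to one, block 1 gives $D(F_0,F_1)\ge1/432$, and the data are within total variation distance $n\pi$ of a sample from a member of $\mathcal C(F_0)$. The procedure therefore returns 0 with probability at least $2/3-o(1)$. With the roles reversed, it returns 0 with probability at most $1/3+o(1)$.

By A3, both probabilities are within $o(1)$ of the probability obtained when the two instances are random. This contradiction proves (a). The function $\psi$ also gives $D(F_0,F_\tau)\ge\tau^2/432$, which justifies the remark after the theorem.

For (b), append for each triple $e$ an eight-category response $w_e=(y_j)_{j\in e}$, and specify the pairs $(w_e,y_j)$ for $j\in e$. These margins force the defining identity almost surely. The old and new classes of joint distributions thus correspond one to one, and $D$ is unchanged. Now $m=O(k^{3/2})$, so $m^{c/2}\pi\to0$ still holds, and the same reduction applies. ∎

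### A.5 Proofs of the Propositions

*Proof of Proposition 1.* Fix a unit with true distribution $Q^*$, true margins $F^*$ and grid margins $F$. Put $\pi=3m^2\eta/(\epsilon p^2)$, and assume $0<\pi<1$, since otherwise there is nothing new to prove. Let $g_A=(1-\pi)(f_A-f_A^*)/\pi$. In (A.3), multiply the density of $\bar Q$ by

$$
1+\frac{1+\epsilon}{\epsilon}\Bigg[\sum_j\frac{g_j}{f_j}+\sum_{\{j,k\}\in\mathcal A}\Big(\frac{g_{jk}}{f_jf_k}-\frac{g_j}{f_j}-\frac{g_k}{f_k}\Big)\Bigg].
$$

The bracket is at most $\epsilon/2$ in absolute value, so the multiplier is nonnegative. Under $\bar Q$, each pair term has conditional mean zero given either of its coordinates. The result is a distribution $R$ with margins $f_A+g_A$. Hence $(1-\pi)Q^*+\pi R\in\mathcal C(F)$. Replacing every unit in this way changes probabilities by at most $n\pi$, and Theorem 2 applies. ∎

*Proof of Proposition 2.* The mean of $V_i$ depends only on the margins. Each product therefore has mean one under $\theta$, and the average has mean at most one. The logarithm of the average is at least the logarithm of any one term minus $\log(J+1)$.

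For $0<t\le1/2$, we have $(1+tV_i)^{-1}\le1-tV_i+2t^2V_i^2$. Under the true distribution,

$$
\mathrm E\prod_i(1+tV_i)^{-1}\le\exp(-ta+2t^2v).
$$

The stated condition implies $a\ge1$, and $v\le n$. Some $t=2^{-j}$ with $1\le j\le J$ therefore lies between $t^*/2$ and $t^*=\min\{1/2,a/(4v)\}$. For this value, $ta-2t^2v\ge\min(a,a^2/v)/16$. The proof of Theorem 2 now applies, using for each $\theta$ whichever term satisfies its condition. ∎
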